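# A SHORT PROOF OF THE SECOND-ORDER SUBDIFFERENTIAL CHAIN RULE UNDER NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of the chain rules of Mordukhovich, Nam, and Nhi for partial second-order subdifferentials of $\varphi(g(x,y))$ in Banach spaces, where $\varphi$ is $\mathcal C^2$-reducible and $g\colon X\times Y\to Z$ is $\mathcal C^2$ and partially nondegenerate. We work with sequences of approximate normals before passing to their limits. One elementary lemma then yields a single identity that contains both the mixed and the normal chain rule. Only the Lyusternik–Graves theorem and basic linear functional analysis are used. Two of the original hypotheses turn out to be unnecessary: the existence of a first-order multiplier and the weak\* sequential compactness of the unit ball of $Z^{**}$. For equality in the normal rule we keep the original assumption that the unit ball of $X^{**}$ is weak\* sequentially compact.

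**Key words.** variational analysis, coderivatives, second-order subdifferentials, chain rules, reducibility, nondegeneracy

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1 Introduction

The subject of this paper is the *exact calculus of second-order subdifferentials*. These objects were introduced by Mordukhovich [6] as coderivatives of first-order subdifferential mappings. They are used to characterize tilt stability of local minimizers [14], and their partial versions play the same role for full stability [5]. Applying such characterizations to constrained problems requires chain rules.

For inner mappings with *surjective* derivatives, second-order chain rules were obtained in [10] in finite dimensions and in [12] and [7, Theorem 1.127] in Banach spaces. A partial version appears in [11, Theorem 3.1]. Its proof completes the inner mapping to an invertible one, a finite-dimensional device; see [11, Remark 3.2]. For indicator functions of certain convex sets in finite dimensions, Outrata and Ramírez [13, Theorem 7] replaced surjectivity by the *reduction* and *nondegeneracy* conditions of [3]. The general result, for extended-real-valued functions on Banach spaces with parameters, is the main theorem of Mordukhovich, Nam, and Nhi [8, Theorem 3.6]. We know of no other proof in that generality.

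The proof in [8] applies the surjective rule twice and compares the results. The surjective rule is itself assembled from three calculus results of [7]:

- a first-order chain rule (Proposition 1.112);
- a coderivative rule for surjective inner mappings (Theorem 1.66);
- a special coderivative chain rule (Lemma 1.126).

For the normal coderivative the last of these is in general only an inclusion. Two upper estimates cannot be compared with each other, so a compactness assumption is needed in [8] even for the final inclusion.

Our *goal* is a simpler proof. We keep the comparison used in [8] but remove the calculus beneath it, by evaluating the second-order subdifferential at a *sequence* of directions instead of at its limit. This has three effects.

1. The three calculus results above are replaced by one lemma about sets, proved here in full. The hypothesis needed in place of the special coderivative rule is checked by the single inequality (3.3).
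2. Every intermediate formula is an *equality*, and the mixed and normal cases need no separate treatment.
3. Compactness is used only once, in the last paragraph of the proof, for the reverse inclusion in the normal rule.

Section 2 gives the definitions and proves the lemma. Section 3 proves the chain rules, with the main result in Theorem 3.3. Section 4 records some consequences.

All spaces are real Banach spaces, products carry the sum norm, and $\overline{\mathbb R}:=(-\infty,\infty]$. All constructions are local, so mappings need only be defined near the reference points. No closedness of sets or lower semicontinuity of functions is assumed. We write $s=(x,y)$ and $\bar s=(\bar x,\bar y)$, and $o(1)$ denotes a sequence tending to zero *in norm*. Operators act on sequences $\mathbf w=(w_k)$ term by term.

## 2 Basic Constructions and a Transfer Lemma

We first name the sequences that occur in the definitions of the limiting constructions of [7, 8].

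**Definition 2.1 (normal sequences).** *Let $\bar a\in\Omega\subset E$. A weak\* convergent sequence $(\xi_k)$ in $E^*$ is* NORMAL *to $\Omega$ at $\bar a$ if there are points $a_k\to\bar a$ in $\Omega$ and positive numbers $\varepsilon_k\to0$ such that, for each large $k$,*

$$\langle\xi_k,a-a_k\rangle\le\varepsilon_k\|a-a_k\|\quad\text{for all }a\in\Omega\text{ near }a_k.\tag{2.1}$$

The neighborhood in (2.1) may depend on $k$. Up to replacing $\varepsilon_k$ by $\varepsilon_k+1/k$, the condition says that $\xi_k$ is an $\varepsilon_k$-normal to $\Omega$ at $a_k$ in the sense of [7]. Normal sequences are bounded by the uniform boundedness principle. They remain normal when we *pass to a subsequence* or *add an $o(1)$ term*, since the norm of that term can be added to $\varepsilon_k$.

The *limiting normal cone* $N(\bar a;\Omega)$ is the set of weak\* limits of normal sequences. The *subdifferential* of $\varphi\colon Z\to\overline{\mathbb R}$ is

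$$\partial\varphi(z):=\big\{p\in Z^*\ \big|\ (p,-1)\in N\big((z,\varphi(z));\operatorname{epi}\varphi\big)\big\},$$

with $\partial\varphi(z):=\emptyset$ if $\varphi(z)=\infty$. For $\theta\colon X\times Y\to\overline{\mathbb R}$, let $\partial_x\theta(x,y)$ be the subdifferential of $\theta(\cdot,y)$ at $x$.

Given $\bar u\in\partial_x\theta(\bar s)$ and a weak\* convergent sequence $\mathbf w=(w_k)$ in $X^{**}$, define a subset of $X^*\times Y^*$ by

$$\partial_x^2\theta(\bar s,\bar u)[\mathbf w]:=\Big\{w^*\text{-}\lim\xi_k\ \Big|\ (\xi_k,-w_k)\text{ is normal to }\operatorname{gph}\partial_x\theta\text{ at }(\bar s,\bar u)\Big\}.$$

By [8, Definition 2.1], the *normal partial second-order subdifferential* at $w\in X^{**}$ is the union of these sets over all sequences converging to $w$ weak\*. The *mixed* one is the union over all sequences converging to $w$ in norm. Since $o(1)$ terms do not matter, we have

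$$\begin{aligned}
\partial^2_{N,x}\theta(\bar s,\bar u)(w)&=\bigcup_{w_k\xrightarrow{w^*}w}\partial_x^2\theta(\bar s,\bar u)[\mathbf w],\\
\partial^2_{M,x}\theta(\bar s,\bar u)(w)&=\partial_x^2\theta(\bar s,\bar u)[(w,w,\dots)].
\end{aligned}\tag{2.2}$$

When there is no parameter, that is, when $Y=\{0\}$, we drop the index $x$.

Recall that $F\colon E\to E'$ is *strictly differentiable* at $\bar a$ with derivative $L$ if

$$\|F(a')-F(a)-L(a'-a)\|=o(\|a'-a\|)\quad\text{as }a,a'\to\bar a.$$

This holds for $\mathcal C^1$ mappings and implies that $F$ is Lipschitzian near $\bar a$. We use two classical facts.

**(A)** A bounded linear operator $L\colon E\to E'$ is onto if and only if $\|L^*\eta\|\ge\kappa\|\eta\|$ for some $\kappa>0$ and all $\eta$. In that case the range of $L^*$ is $(\ker L)^\perp$, and $L^{**}$ is onto.

**(B)** (Lyusternik–Graves; see [7, Theorem 1.57].) Let $F$ be strictly differentiable at $\bar a$ with surjective derivative. Then there is $c>0$ such that, for all $a$ near $\bar a$ and $b'$ near $F(\bar a)$, some $a'$ satisfies

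$$F(a')=b'\quad\text{and}\quad\|a'-a\|\le c\,\|b'-F(a)\|.\tag{2.3}$$

The next lemma is a version for sequences of the known formulas for normals to direct and inverse images; compare [7, Theorems 1.14 and 1.17], [9], and [12]. The kernel estimate in part (ii) is Lyusternik's classical argument.

**Lemma 2.2 (transfer of normal sequences).** *Let $F\colon E\to E'$ be strictly differentiable at $\bar a\in\Omega$ with derivative $L$. Let $F(\Omega)\subset\Omega'\subset E'$, and put $\bar b:=F(\bar a)$.*

**(i)** *Assume the following* LIFTING PROPERTY: *there is $c>0$ such that (2.3) has a solution $a'\in\Omega$ whenever $a\in\Omega$ is near $\bar a$ and $b'\in\Omega'$ is near $\bar b$. Then a weak\* convergent sequence $(\eta_k)$ is normal to $\Omega'$ at $\bar b$ if and only if $(L^*\eta_k)$ is normal to $\Omega$ at $\bar a$.*

**(ii)** *Assume that $L$ is onto and $\Omega=F^{-1}(\Omega')$. Then the sequences normal to $\Omega$ at $\bar a$ are exactly those of the form $L^*\eta_k+o(1)$ with $(\eta_k)$ normal to $\Omega'$ at $\bar b$. In particular, $N(\bar a;\Omega)=L^*N(\bar b;\Omega')$.*

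**Proof.** For any $a_k\to\bar a$, strict differentiability gives $\delta_k\to0$ such that, for each large $k$,

$$\|F(a)-F(a_k)-L(a-a_k)\|\le\delta_k\|a-a_k\|\quad\text{for all }a\text{ near }a_k.\tag{2.4}$$

Throughout the proof $k$ is large.

(i) Put $m:=\sup_k\|\eta_k\|$. Suppose that $(\eta_k)$ is normal to $\Omega'$, with points $b_k$ and numbers $\varepsilon_k$. Lifting $b_k$ from $\bar a$ gives $a_k\to\bar a$ in $\Omega$ with $F(a_k)=b_k$. If $a\in\Omega$ is near $a_k$, then $F(a)\in\Omega'$ is near $b_k$, and (2.4) yields

$$\langle L^*\eta_k,a-a_k\rangle\le\langle\eta_k,F(a)-b_k\rangle+m\delta_k\|a-a_k\|\le\big(\varepsilon_k(\|L\|+\delta_k)+m\delta_k\big)\|a-a_k\|.$$

Hence $(L^*\eta_k)$ is normal to $\Omega$.

Conversely, suppose that $(L^*\eta_k)$ is normal to $\Omega$, with points $a_k$ and numbers $\varepsilon_k$. Put $b_k:=F(a_k)\to\bar b$. Each $b\in\Omega'$ near $b_k$ equals $F(a)$ for some $a\in\Omega$ with $\|a-a_k\|\le c\|b-b_k\|$. By (2.4),

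$$\langle\eta_k,b-b_k\rangle\le\langle L^*\eta_k,a-a_k\rangle+m\delta_k\|a-a_k\|\le c(\varepsilon_k+m\delta_k)\|b-b_k\|.$$

Hence $(\eta_k)$ is normal to $\Omega'$.

(ii) The lifting property holds by (B), so (i) shows that all sequences of the stated form are normal.

Now let $(\xi_k)$ be normal to $\Omega$, with points $a_k$ and numbers $\varepsilon_k$. Take a unit vector $e\in\ker L$. For small $t>0$, (2.4) gives $\|F(a_k+te)-F(a_k)\|\le\delta_kt$. By (B) there is $d$ with

$$F(a_k+te+d)=F(a_k)\quad\text{and}\quad\|d\|\le c\delta_kt.$$

Thus $a_k+te+d\in\Omega$. Inserting this point into (2.1) and dividing by $t$, we get

$$\langle\xi_k,e\rangle\le\varepsilon_k(1+c\delta_k)+c\delta_k\|\xi_k\|.$$

The right-hand side is independent of $e$ and tends to zero. By the Hahn–Banach theorem, $\xi_k$ therefore agrees on $\ker L$ with an $o(1)$ sequence in $E^*$. Fact (A) now gives $\xi_k=L^*\eta_k+o(1)$ with $(\eta_k)$ bounded. The numbers $\langle\eta_k,La\rangle$ converge for every $a\in E$, and $L$ is onto, so $(\eta_k)$ converges weak\*. Since $(L^*\eta_k)$ is normal to $\Omega$, part (i) shows that $(\eta_k)$ is normal to $\Omega'$. $\triangle$

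## 3 Second-Order Chain Rules in Banach Spaces

We start with a surjective partial derivative. The graph of the composite subdifferential is then a direct image of an inverse image of the outer subdifferential graph, and Lemma 2.2 handles both operations. This decomposition also underlies [8, Theorem 3.2]; for its systematic use in finite dimensions see [1, 2]. Estimate (3.3) below expresses the Lipschitzian dependence of multipliers on the data, a property familiar in finite dimensions; see, e.g., [4, Theorem 3.1].

**Theorem 3.1 (chain rule along sequences with surjective derivatives).** *Let $\psi\colon W\to\overline{\mathbb R}$, and let $f\colon X\times Y\to W$ be $\mathcal C^1$ around $\bar s$. Assume that $s\mapsto T(s):=\nabla_xf(s)$ is strictly differentiable at $\bar s$ and that $T:=T(\bar s)$ is onto. Then*

$$\partial_x(\psi\circ f)(s)=T(s)^*\partial\psi\big(f(s)\big)\quad\text{for all }s\text{ near }\bar s.\tag{3.1}$$

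*Fix $\bar v\in\partial\psi(f(\bar s))$, put $\bar u:=T^*\bar v$, and let $H_f\colon X\times Y\to X^*$ be the derivative of $s\mapsto T(s)^*\bar v$ at $\bar s$. Then, for every sequence $\mathbf w$ in $X^{**}$ with weak\* limit $w$,*

$$\partial_x^2(\psi\circ f)(\bar s,\bar u)[\mathbf w]=H_f^*w+\nabla f(\bar s)^*\,\partial^2\psi\big(f(\bar s),\bar v\big)[T^{**}\mathbf w].\tag{3.2}$$

**Proof.** By (A) and the assumptions, there are $\kappa,\ell>0$ and an open neighborhood $U$ of $\bar s$ on which $f$ is $\mathcal C^1$, the mapping $T(\cdot)$ is $\ell$-Lipschitzian, and $\|T(s)^*v\|\ge\kappa\|v\|$ for all $v\in W^*$. In particular, $T(s)$ is onto for $s\in U$.

Let $s=(x,y)\in U$. If $\psi(f(s))=\infty$, both sides of (3.1) are empty. Otherwise (3.1) follows from Lemma 2.2(ii), because the epigraph of $\psi(f(\cdot,y))$ is the inverse image of $\operatorname{epi}\psi$ under $(x',\alpha)\mapsto(f(x',y),\alpha)$.

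To prove (3.2), define on $U\times W^*$ the mappings

$$P(s,v):=\big(f(s),v\big),\qquad Q(s,v):=\big(s,T(s)^*v\big),$$

and put $\Omega:=P^{-1}(\operatorname{gph}\partial\psi)$ and $\Lambda:=\operatorname{gph}\partial_x(\psi\circ f)$. Both mappings are strictly differentiable at $(\bar s,\bar v)$. At this point $\nabla P$ is onto, and

$$\nabla P^*(\eta,-r)=\big(\nabla f(\bar s)^*\eta,\,-r\big),\qquad\nabla Q^*(\xi,-w)=\big(\xi-H_f^*w,\,-T^{**}w\big).$$

By (3.1), $Q$ maps $\Omega$ into $\Lambda$, and each $(s',u')\in\Lambda$ with $s'\in U$ equals $Q(s',v')$ for some $(s',v')\in\Omega$. For any $(s,v)\in\Omega$ we then have

$$\kappa\|v'-v\|\le\|u'-T(s')^*v\|\le\|u'-T(s)^*v\|+\ell\,\|v\|\,\|s'-s\|.\tag{3.3}$$

As $\|v\|$ is bounded for $v$ near $\bar v$, this proves the lifting property of $Q\colon\Omega\to\Lambda$.

Apply Lemma 2.2(i) to $Q$ and Lemma 2.2(ii) to $P$. For a weak\* convergent sequence $(\xi_k)$, they show that the following statements are equivalent:

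- $(\xi_k,-w_k)$ is normal to $\Lambda$ at $(\bar s,\bar u)$;
- $(\xi_k-H_f^*w_k,\,-T^{**}w_k)$ is normal to $\Omega$ at $(\bar s,\bar v)$;
- $\xi_k=H_f^*w_k+\nabla f(\bar s)^*\eta_k+o(1)$ for some $(\eta_k)$ such that $(\eta_k,-T^{**}w_k)$ is normal to $\operatorname{gph}\partial\psi$ at $(f(\bar s),\bar v)$.

In the last statement the $o(1)$ error in the second component has been absorbed into the normal sequence. Adjoint operators are weak\* continuous, so taking weak\* limits gives both inclusions in (3.2). $\triangle$

We next recall the two conditions of [8, Definitions 3.3 and 3.4], which originate in [3].

**Definition 3.2 (reduction and nondegeneracy).** *A function $\varphi\colon Z\to\overline{\mathbb R}$ finite at $\bar z$ is* $\mathcal C^2$-REDUCIBLE *at $\bar z$ if $\varphi=\psi\circ h$ near $\bar z$, where $\psi\colon W\to\overline{\mathbb R}$, the mapping $h\colon Z\to W$ is $\mathcal C^2$, and $\nabla h(\bar z)$ is onto. For a differentiable mapping $g\colon X\times Y\to Z$ with $g(\bar s)=\bar z$, the point $\bar s$ is* PARTIALLY NONDEGENERATE *in $x$ relative to $h$ if*

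$$\nabla_xg(\bar s)X+\ker\nabla h(\bar z)=Z.\tag{3.4}$$

The following theorem contains [8, Theorem 3.6]. There the existence of $\bar p$ is assumed, and both assertions about (3.6) require in addition that the unit ball of $Z^{**}$ be weak\* sequentially compact.

**Theorem 3.3 (chain rules for reducible functions at nondegenerate points).** *Let $g\colon X\times Y\to Z$ be $\mathcal C^2$ around $\bar s$. Let $\varphi$ be $\mathcal C^2$-reducible at $\bar z:=g(\bar s)$ by means of $\psi$ and $h$, and assume (3.4). Then for each $\bar u\in\partial_x(\varphi\circ g)(\bar s)$ there is a unique $\bar p\in\partial\varphi(\bar z)$ with $\bar u=\nabla_xg(\bar s)^*\bar p$, and for all $w\in X^{**}$ we have*

$$\begin{aligned}\partial^2_{M,x}(\varphi\circ g)(\bar s,\bar u)(w)={}&\big(\nabla^2_{xx}\langle\bar p,g\rangle(\bar s)^*w,\ \nabla^2_{xy}\langle\bar p,g\rangle(\bar s)^*w\big)\\&+\nabla g(\bar s)^*\,\partial^2_M\varphi(\bar z,\bar p)\big(\nabla_xg(\bar s)^{**}w\big),\end{aligned}\tag{3.5}$$

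$$\begin{aligned}\partial^2_{N,x}(\varphi\circ g)(\bar s,\bar u)(w)\subset{}&\big(\nabla^2_{xx}\langle\bar p,g\rangle(\bar s)^*w,\ \nabla^2_{xy}\langle\bar p,g\rangle(\bar s)^*w\big)\\&+\nabla g(\bar s)^*\,\partial^2_N\varphi(\bar z,\bar p)\big(\nabla_xg(\bar s)^{**}w\big).\end{aligned}\tag{3.6}$$

*If the closed unit ball of $X^{**}$ is weak\* sequentially compact, then (3.6) is an equality.*

**Proof.** Put $A:=\nabla_xg(\bar s)$, $J:=\nabla g(\bar s)$, $B:=\nabla h(\bar z)$, and $f:=h\circ g$. Applying $B$ to (3.4) shows that $T:=\nabla_xf(\bar s)=BA$ is onto. Hence Theorem 3.1 applies both to $\varphi\circ g=\psi\circ f$ and, with no parameter, to $\varphi=\psi\circ h$.

By (3.1), we have $\partial\varphi(\bar z)=B^*\partial\psi(h(\bar z))$ and $\bar u=T^*\bar v$ for some $\bar v\in\partial\psi(h(\bar z))$. Since $T^*=A^*B^*$ is injective, $\bar p:=B^*\bar v$ is the unique element of $\partial\varphi(\bar z)$ with $A^*\bar p=\bar u$. From now on we omit the reference points $(\bar s,\bar u)$, $(\bar z,\bar p)$, and $(h(\bar z),\bar v)$.

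Let $H_h$ be the derivative of $z\mapsto\nabla h(z)^*\bar v$ at $\bar z$. Formula (3.2) for $\psi\circ h$ reads

$$\partial^2\varphi[\mathbf q]=H_h^*q+B^*\partial^2\psi[B^{**}\mathbf q]\quad\text{whenever }q_k\xrightarrow{w^*}q\text{ in }Z^{**}.\tag{3.7}$$

Let $H_g$ be the derivative of $s\mapsto\nabla_xg(s)^*\bar p$ at $\bar s$, so that $H_g^*w$ is the first term on the right of (3.5) and (3.6). Differentiating the identity $\nabla_xf(s)^*\bar v=\nabla_xg(s)^*\nabla h(g(s))^*\bar v$ at $\bar s$ gives $H_f=H_g+A^*H_hJ$. Therefore (3.2) for $\psi\circ f$, followed by (3.7), yields

$$\begin{aligned}\partial_x^2(\varphi\circ g)[\mathbf w]&=H_g^*w+J^*\Big(H_h^*A^{**}w+B^*\partial^2\psi[B^{**}A^{**}\mathbf w]\Big)\\&=H_g^*w+J^*\,\partial^2\varphi[A^{**}\mathbf w]\end{aligned}\tag{3.8}$$

whenever $w_k\xrightarrow{w^*}w$. By (2.2), the constant sequence gives (3.5), and the union over all such sequences gives (3.6).

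Finally, suppose that the unit ball of $X^{**}$ is weak\* sequentially compact. Take $z^*\in\partial_N^2\varphi(A^{**}w)$, so that $z^*\in\partial^2\varphi[\mathbf q]$ for some $q_k\xrightarrow{w^*}A^{**}w$. Since $T^{**}$ is onto, the open mapping theorem gives a bounded sequence $(e_k)$ in $X^{**}$ with $T^{**}e_k=B^{**}q_k$. Pass to a subsequence along which $e_k\xrightarrow{w^*}e$; this preserves $z^*\in\partial^2\varphi[\mathbf q]$. Then $T^{**}e=B^{**}A^{**}w=T^{**}w$, so $w_k:=e_k-e+w$ satisfies

$$w_k\xrightarrow{w^*}w\quad\text{and}\quad B^{**}A^{**}w_k=B^{**}q_k.\tag{3.9}$$

Thus $A^{**}\mathbf w$ and $\mathbf q$ have the same limit and the same image under $B^{**}$. By (3.7), $\partial^2\varphi[A^{**}\mathbf w]=\partial^2\varphi[\mathbf q]$, and this set contains $z^*$. Now (3.8) shows that $H_g^*w+J^*z^*\in\partial^2_{N,x}(\varphi\circ g)(w)$, which is the reverse inclusion in (3.6). $\triangle$

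The last paragraph adapts the usual compactness argument for weak\* extensibility; compare [7, Proposition 1.123]. That property alone is enough.

**Remark 3.4 (weak\* extensibility).** A closed subspace $V\subset X^*$ is *weak\* extensible* if every weak\* null sequence in $V^*$ has a subsequence whose terms extend to a weak\* null sequence in $X^{**}$. Equality holds in (3.6) whenever $V:=T^*W^*$ has this property.

Indeed, compactness was used only to obtain (3.9). The functionals

$$T^*v\mapsto\langle B^{**}q_k-T^{**}w,\,v\rangle$$

form a weak\* null sequence in $V^*$. If $e_k$ are weak\* null extensions along a subsequence, then $w_k:=w+e_k$ satisfies (3.9).

When $h$ is the identity, the proof of Theorem 3.3 needs only the smoothness assumed in Theorem 3.1. Hence it also gives all the assertions of [8, Theorem 3.2].

## 4 Concluding Remarks

Under the reduction and nondegeneracy conditions, identity (3.8) is exact in arbitrary Banach spaces. The geometry of $X$ enters only when a sequence in $Z^{**}$ has to be replaced by one coming from $X^{**}$, as in (3.9).

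Since the multiplier $\bar p$ always exists and is unique, Theorem 3.3 also gives the conclusions of [8, Theorem 4.2] without the Asplund, normal compactness, and qualification assumptions added there. Taking $\varphi$ to be the indicator function of a $\mathcal C^2$-reducible set $\Theta$ gives, under (3.4), the coderivative formulas of [8, Theorem 4.3 and Proposition 5.1(ii)] for normal cone mappings. Neither closedness nor normal regularity of $\Theta$ is needed. In each case, equality for the normal construction is obtained under the compactness assumption of Theorem 3.3 or the extensibility assumption of Remark 3.4.
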